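# A Sharp Limit on Static Passivation of Linear Systems That Are Not Passive-Short

Claude

*Autonomous unpublished manuscript*

**Abstract.** Equilibrium-independent passive-short (EIPS) systems can be passivized by a linear map of the input-output plane. We determine how many unstable poles can be overcome when the map is an arbitrary well-posed homeomorphism. For a minimal single-input single-output linear system of order $n\ge2$, define the instability index as the smallest number of open right half-plane poles left by a constant output-feedback gain. EIPS systems have index zero, as do all systems passivized by a diffeomorphism. We prove that passivation by a well-posed homeomorphism, even at one equilibrium, forces the index to be at most $n-2$. For every $n\ge3$, we construct an open set of systems of index exactly $n-2$, each made strictly maximal equilibrium-independent passive by a bi-Lipschitz map fitted to its steady-state gain. Two linear pieces suffice for even $n$, whereas no piecewise linear map suffices for $n=3$. The same systems are globally exponentially stabilized by nonlinear static output feedback, although every linear gain leaves at least $n-2$ poles unstable.

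## I. Introduction

Passivity reduces the analysis of a multi-agent network to the analysis of its components [1]. Because the limit of a network is rarely known in advance, one asks for passivity at every equilibrium [2]. If the steady-state relations are also maximally monotone, the agents are called maximal equilibrium-independent passive (MEIP), and the limit solves a convex network optimization problem [3].

Sharf, Jain and Zelazo [4] extended this framework to equilibrium-independent passive-short (EIPS) agents by a linear change of input-output (I/O) coordinates. For linear time-invariant (LTI) agents, their sufficient condition for EIPS is the existence of a stabilizing output-feedback gain [4, Theorem 6]. Their geometric picture makes sense for any homeomorphism of the I/O plane, so it is natural to ask how much further static transformations can go.

One might expect no gain for LTI agents. Passivity is required at a continuum of equilibria, and linearizing the transformation at any one of them should give a linear transformation that works. However, the equilibria lie on a line, and a transformation can be nonsmooth along that entire line. This paper measures what that freedom provides.

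### A. Literature Review

Linear I/O transformations were applied to systems of finite $\mathcal L_2$-gain in [5] and to EIPS systems in [4]. All linear transformations between prescribed passivity indices were classified in [6], and matrix-valued indices were studied in [7]. Nonlinear state-feedback passivation [8] requires access to the state, which we do not assume.

When no constant gain stabilizes a plant, the usual remedies are time-varying gains [9], delays [10], or hybrid logic [11]. Hysteresis can also have a stabilizing effect [12]. None of these is both memoryless and time-invariant. Smooth nonlinear feedback helps in critical cases [13], but it cannot overcome an exponentially unstable linearization.

Closest to our examples is the literature on bimodal systems, whose stability is not decided by the stability of the two modes [14], [15]. We need more, namely instability for *every* real gain. We are not aware of an earlier single-input single-output (SISO) LTI plant that is exponentially unstable under every gain and is stabilized by a continuous time-invariant function of its output.

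We borrow several ideas. Our obstruction is a Popov-type instability argument in the tradition of Brockett and Lee [16], written with quadratic differential forms [17]. At order three we use the multiplier familiar from Barabanov's treatment of the Kalman problem [18]. Our even-order example moves energy to frequencies at which it is dissipated, as in targeted energy transfer [19]. Our odd-order example uses the Prandtl–Tomlinson mechanism, in which a rapidly oscillating potential turns weak viscosity into friction [20].

### B. Contributions

We measure the failure of linear passivation by the smallest number of unstable poles that a linear gain can leave. The table gives the largest value of this index among minimal SISO LTI systems of order $n$ that can be passivized by a well-posed transformation of the given class.

| Transformation | $n=2$ | $n=3$ | even $n\ge4$ | odd $n\ge5$ |
|---|---|---|---|---|
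| Linear map or diffeomorphism | $0$ | $0$ | $0$ | $0$ |
| Piecewise linear | $0$ | $0$ | $n-2$ | $n-3$ or $n-2$ |
| Bi-Lipschitz, or any homeomorphism | $0$ | $1$ | $n-2$ | $n-2$ |

One entry remains undetermined. The constructions contain small parameters, whose thresholds we do not compute, and the transformations use the exact steady-state gain of the plant.

Section II gives the definitions, and Section III states the main theorem. Section IV proves the obstructions. Section V converts stabilizing feedbacks into passivizing transformations, and Section VI constructs the extremal systems. Sections VII and VIII treat networks and two low-order cases.

*Preliminaries.* Upright letters denote constant signals, and $\partial=d/dt$. A root or pole is *unstable* if its real part is positive, and roots are counted with multiplicity. The letter $c$ denotes positive constants that may change between occurrences. For continuous $\phi:\mathbb R\to\mathbb R$, we write $\Phi(y)=\int_0^y\phi$.

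## II. Background

### A. Equilibrium-Independent Passivity

We consider minimal SISO systems
$$\Sigma:\quad \dot x=Ax+Bu,\qquad y=Cx,\qquad x\in\mathbb R^n. \tag{1}$$
A feedthrough term $Du$ can be removed by replacing $y$ with $y-Du$. The transfer function is $G=p/q$, with $p,q$ coprime and $q$ monic of degree $n$. The steady-state pairs $(\mathrm u,\mathrm y)$ form a line, and each pair determines an equilibrium state $\mathrm x$.

A *storage function* at an equilibrium is a continuous function $S$ that vanishes at $\mathrm x$ and is positive elsewhere. Following [4], a system is EI-IOP$(\rho,\nu)$, where $\rho\nu<1/4$, if every equilibrium has a storage function satisfying
$$\dot S\le (u-\mathrm u)(y-\mathrm y)-\rho(y-\mathrm y)^2-\nu(u-\mathrm u)^2. \tag{2}$$
The inequality is understood in integral form, for piecewise continuous inputs. Passivity is the case $\rho=\nu=0$. A system is EIPS if it is EI-IOP$(\rho,\nu)$ for some $\rho,\nu$. We call it *strictly MEIP* if this holds with $\rho,\nu>0$ and its steady-state relation is maximally monotone.

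### B. Static Transformations

**Definition 1.** A homeomorphism $T:(u,y)\mapsto(\tilde u,\tilde y)$ of $\mathbb R^2$ is *well-posed* if $(u,y)\mapsto(\tilde u,y)$ is also a homeomorphism of $\mathbb R^2$.

In that case $u=\psi(\tilde u,y)$ and $\tilde y=\vartheta(\tilde u,y)$ for continuous $\psi,\vartheta$, and the transformed system is
$$\tilde\Sigma:\quad \dot x=Ax+B\psi(\tilde u,Cx),\qquad \tilde y=\vartheta(\tilde u,Cx).$$
For a linear map with $\tilde u=au+by$, well-posedness is the condition $a\ne0$ used in [4]. We say that $T$ *passivizes $\Sigma$ at an equilibrium* if $\tilde\Sigma$ is passive there. We call $T$ *piecewise linear* if it is affine on each of finitely many convex polygonal regions covering the plane.

## III. Motivation and Problem Formulation

After a well-posed linear transformation, the poles are the roots of $q-kp$ with $k=-b/a$. This suggests the following quantity.

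**Definition 2.** Let $N(k)$ be the number of unstable roots of $q-kp$. The *instability index* of $\Sigma$ is $\iota(\Sigma)=\min_{k\in\mathbb R}N(k)$.

An elementary argument shows that smooth methods require index zero.

**Proposition 1.** Suppose that $\Sigma$ is EIPS, or that it is passivized at an equilibrium by a transformation having an invertible derivative at $(\mathrm u,\mathrm y)$. Then $q-kp$ is Hurwitz for some $k$.

*Proof.* Translate the equilibrium and its image to the origin. In both cases there is an indefinite quadratic form $w$ such that $\int_0^t w(u,y)\ge0$ along every trajectory with $x(0)=0$. In the first case, $w$ is the right side of (2). In the second, scale the trajectory by $\delta$, divide the passivity inequality by $\delta^2$, and let $\delta\to0$.

Choose $k$ with $w(k,1)<0$. If $q-kp$ is not Hurwitz, observability gives a solution with $u=ky$ and $\int_0^\infty y^2=\infty$. Steer the state from $0$ to the initial point of this solution and then follow it. The integral of $w$ tends to $-\infty$, a contradiction. ∎

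**Example 1.** For $\tau>0$, let
$$G(s)=\frac1{s^2-4\tau s+1}+\frac1{\tau s+1}. \tag{3}$$
Then
$$\tau(q-kp)=\tau s^3+(1-4\tau^2-k)s^2+3\tau(k-1)s+1-2k .$$
For every $k$, one of the two middle coefficients is negative, so there is an unstable root. Hence (3) is not EIPS, and no diffeomorphism passivizes it. We will see that a bi-Lipschitz map does, provided $\tau$ is small.

Our problem is to find the largest index compatible with static passivation.

**Theorem 1.** Consider minimal systems (1) of order $n\ge2$.

1. If a well-posed homeomorphism passivizes $\Sigma$ at one equilibrium, then $\iota(\Sigma)\le n-2$.
2. If, in addition, $n=3$ and the transformation is piecewise linear, then $\iota(\Sigma)=0$.
3. For every $n\ge3$, there is a nonempty open set of triples $(A,B,C)$ with $\iota(\Sigma)=n-2$, each made strictly MEIP by some well-posed bi-Lipschitz transformation. For even $n$, the transformation is linear on each side of the steady-state line.

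Parts 1 and 2 are proved in Section IV, and part 3 in Sections V and VI.

## IV. Obstructions to Static Passivation

### A. Arbitrary Homeomorphisms

Call a continuous function $\phi$ with $\phi(0)=0$ *stabilizing* if the origin of
$$\dot x=Ax+B\phi(Cx) \tag{4}$$
is locally asymptotically stable. If solutions are not unique, this refers to all of them.

**Theorem 2.** If $n\ge2$ and a stabilizing $\phi$ exists, then $\iota(\Sigma)\le n-2$.

We first give two lemmas. The first reduces Theorem 1(1) to Theorem 2.

**Lemma 1.** If a well-posed $T$ passivizes $\Sigma$ at an equilibrium, then a stabilizing $\phi$ exists. If $T$ is piecewise linear, we may take $\phi(y)=k_\pm y$ for $\pm y\ge0$.

*Proof.* Translate the equilibrium and its image to the origin. Let $\mathcal Z$ be the zero set of $\vartheta$. It is closed and contains the origin. Since $T$ is injective, $(0,y)\notin\mathcal Z$ for $y\ne0$. Define
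$$\alpha(y)=-\tfrac12\operatorname{sgn}\vartheta(0,y)\,\operatorname{dist}\big((0,y),\mathcal Z\big),\qquad \phi(y)=\psi(\alpha(y),y).$$
These functions are continuous, because the sign is locally constant for $y\neq0$ and $|\alpha(y)|\le|y|/2$.

For $y\ne0$, the segment from $(0,y)$ to $(\alpha(y),y)$ misses $\mathcal Z$. Under $u=\phi(y)$, the supply $\tilde u\tilde y=\alpha(y)\vartheta(\alpha(y),y)$ is therefore negative unless $y=0$. The storage function gives Lyapunov stability, and Barbalat's lemma gives $y\to0$ for solutions starting near the origin. Then $u\to0$, and observability gives $x\to0$.

If $T$ is piecewise linear, then $\psi$ and $\vartheta$ are positively homogeneous near the origin, and $\mathcal Z$ agrees there with a cone. Thus $\phi$ is positively homogeneous near zero. Extending it homogeneously does not affect local stability. ∎

In controllable canonical coordinates,
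$$x=(z,\dot z,\dots,z^{(n-1)}),\qquad u=q(\partial)z,\qquad y=p(\partial)z.$$
The *symbol* of a product $a(\partial)z\cdot b(\partial)z$ is $\operatorname{Re}\big(a(j\omega)\overline{b(j\omega)}\big)$. Extend this definition linearly to quadratic forms in the derivatives of $z$. The next fact is classical; see [17].

**Lemma 2.** Let $F$ be a real quadratic form in $z,\dots,z^{(l)}$ with nonnegative symbol. Suppose that $z\not\equiv0$, that $z^{(l-1)}$ is locally Lipschitz, and that $z,\dots,z^{(l-1)}\to0$ as $t\to\pm\infty$. Then the improper integral $\int_{-\infty}^\infty F$ exists in $[0,\infty]$. It is positive if the symbol is not identically zero.

*Proof.* Repeated use of the product rule gives $F=\sum_i a_i(z^{(i)})^2+\dot Q$, where $\sum_i a_i\omega^{2i}$ is the symbol and $Q$ is quadratic in $z,\dots,z^{(l-1)}$. Hence forms with equal symbols differ by such a derivative.

Factor the symbol as $|f(j\omega)|^2$, with $f$ a real polynomial of degree at most $l$. Then $\int F=\int(f(\partial)z)^2$. If this vanishes and $f\ne0$, then $z$ is an exponential polynomial tending to zero in both time directions. This forces $z\equiv0$. ∎

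*Proof of Theorem 2.* Suppose $\iota(\Sigma)\ge n-1$. Each polynomial $q-kp$ has at most one root in the closed left half-plane, so it has no nonreal root there. Therefore $G$ has no poles and no nonzero real values on
$$\{s:\operatorname{Re}s\le0,\ \operatorname{Im}s>0\}.$$
By the open mapping theorem, it has no zeros in the interior either. Thus $\operatorname{Im}G$ has a fixed sign in the interior. For $\omega>0$, $\operatorname{Im}G(j\omega)$ has the same sign, except at the finitely many zeros of $p$.

The symbol of $u\dot y$ is $-\omega|q(j\omega)|^2\operatorname{Im}G(j\omega)$. Lemma 2, applied to $\pm u\dot y$ with $l=n$, shows that
$$\int_{-\infty}^{\infty}u\dot y\,dt\ne0 \tag{5}$$
for every nonzero trajectory with $x(t)\to0$ as $t\to\pm\infty$.

We construct a trajectory violating (5). For small $y_0>0$, put $k=2\Phi(y_0)/y_0^2$. Continuity of $\phi$ gives $|k|y_0\to0$ as $y_0\to0$. Since $\iota(\Sigma)\ge1$, the polynomial $q-kp$ has an unstable root $s$, and $p(s)\ne0$ by coprimeness. For $t\le0$, set
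$$z(t)=y_0\operatorname{Re}\big(e^{st}/p(s)\big). \tag{6}$$
Then $u=ky$, $y(0)=y_0$, and $x(t)\to0$ as $t\to-\infty$.

Coprimeness and $\deg q=n$ give $|p(s)|+|q(s)|\ge c(1+|s|)^n$ throughout $\mathbb C$. At our root, the left side equals $(1+|k|)|p(s)|$. Hence $|x(0)|\le c(1+|k|)y_0$, which tends to zero with $y_0$.

For small $y_0$, we can therefore continue the trajectory for $t\ge0$ by a solution of (4) converging to zero. Along the resulting trajectory,
$$\int_{-\infty}^{\infty}u\dot y\,dt=\tfrac12ky_0^2-\Phi(y_0)=0,$$
contradicting (5). ∎

### B. Piecewise Linear Transformations at Order Three

*Proof of Theorem 1(2).* Suppose $\iota(\Sigma)\ge1$, and take the two-slope feedback of Lemma 1. By homogeneity, it is globally stabilizing.

Neither polynomial $q-k_\pm p$ has a real root $s\ge0$, since $z=\pm e^{st}/p(s)$ would be a solution not tending to zero. Hence both slopes lie in
$$\mathcal K=\{k:q(0)-kp(0)>0\}.$$
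For $k\in\mathcal K$, the cubic $q-kp$ has a negative root, and its other two roots have positive product. One of those two is unstable, so both are. In particular, there are no roots on the imaginary axis.

If $p(0)=0$, then $\mathcal K=\mathbb R$ and $\iota(\Sigma)=2$, contrary to Theorem 2. Otherwise, replace $u$ by $u-q(0)y/p(0)$ and, if needed, $y$ by $-y$. We may then assume that $q(0)=0$, $\mathcal K=(0,\infty)$, and $k_\pm>0$.

With $\lambda=\omega^2$, write
$$p(j\omega)\overline{q(j\omega)}=\lambda I(\lambda)-j\omega R(\lambda),\qquad \deg I\le1,\quad \deg R\le2,$$
where $I,R$ are real polynomials. The symbols of $uy$, $\dot u\dot y$ and $u\dot y$ are $\lambda I$, $\lambda^2I$ and $\lambda R$. At every positive root of $R$ we have $I\le0$, since otherwise a positive gain would produce an imaginary root.

Use (6) with $k=k_+$ and $y_0=1$, and continue by (4). The input is locally Lipschitz, including at $t=0$, and tends to zero in both time directions. Thus Lemma 2 applies with $l=4$. Moreover,
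$$\int u\dot y=0,\qquad \int uy>0,\qquad \int\dot u\dot y>0. \tag{7}$$
By the first equality and Lemma 2, either $R\equiv0$ or $R$ changes sign on $(0,\infty)$.

We now find $\theta\in\mathbb R$ and a nonzero $\ell(\lambda)=\ell_0+\ell_1\lambda$, with $\ell_0,\ell_1\ge0$, such that $\ell I+\theta R\le0$ on $[0,\infty)$. Let $I'$ be the slope of $I$.

- If $R\equiv0$, take $\ell=1$.
- If $R$ has exactly one positive root $\lambda_1$, write $R=a(\lambda-\lambda_1)\ell$ with $\ell$ of the required form. Then $\ell I-I'R/a=\ell\,I(\lambda_1)\le0$.
- If $R=a(\lambda-\lambda_1)(\lambda-\lambda_2)$ with $0<\lambda_1<\lambda_2$, let $i=2$ when $I'\ge0$ and $i=1$ otherwise. Since $I\le I'(\lambda-\lambda_i)$,
$$I-\frac{|I'|R}{a(\lambda_2-\lambda_1)}\le-\frac{|I'|(\lambda-\lambda_i)^2}{\lambda_2-\lambda_1}\le0 .$$

Lemma 2 now gives $\int(\ell_0uy+\ell_1\dot u\dot y+\theta u\dot y)\le0$, contradicting (7). ∎

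## V. From Stabilization to Passivation

To attain the bound, we need to passivize at all equilibria simultaneously and to compute the index. This section provides a tool for each task.

Assume $A$ is invertible, and put $\gamma_0=G(0)$. We consider transformations defined by
$$u=\tilde u+g(y,\,y-\gamma_0\tilde u),\qquad \tilde y=y+2\beta\tilde u. \tag{8}$$

**Proposition 2.** Let $g:\mathbb R^2\to\mathbb R$ be globally Lipschitz with $g(\cdot,0)=0$, and let its Lipschitz constant $\kappa$ in the second argument satisfy $\kappa|\gamma_0|<1$. Suppose that the feedbacks
$$\phi_{\mathrm y}(e)=g(\mathrm y+e,e),\qquad \mathrm y\in\mathbb R,$$
make (4) globally exponentially stable, with constants independent of $\mathrm y$.

Then, for all large $\beta$, (8) is a well-posed bi-Lipschitz transformation making $\Sigma$ strictly MEIP, with $C^1$ storage functions. The hypotheses persist, with the same $g$, under small perturbations of $(A,B,C)$.

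*Proof.* For fixed $y$, the difference quotients of $\tilde u\mapsto u$ lie between $1-\kappa|\gamma_0|$ and $2$. Since $g$ is Lipschitz, (8) is well-posed and bi-Lipschitz. At an equilibrium $\mathrm y=\gamma_0\mathrm u$, and the unique solution of (8) is $\tilde{\mathrm u}=\mathrm u$. The new steady-state relation is thus
$$\tilde{\mathrm y}=(\gamma_0+2\beta)\tilde{\mathrm u}, \tag{9}$$
which is maximally monotone for large $\beta$.

Let $f_{\mathrm y}$ be the vector field (4) with $\phi=\phi_{\mathrm y}$. A converse Lyapunov argument, given in Appendix A, yields $C^1$ functions satisfying
$$c_1|x|^2\le V_{\mathrm y}\le c_2|x|^2,\qquad |\nabla V_{\mathrm y}|\le c_3|x|,\qquad \nabla V_{\mathrm y}\cdot f_{\mathrm y}\le-\tfrac14|x|^2, \tag{10}$$
with positive constants independent of $\mathrm y$. A small perturbation of size $\delta$ in $(A,B,C)$ changes $f_{\mathrm y}(x)$ by at most $c\delta|x|$, uniformly in $\mathrm y$. Together with (10) and the continuity of $\gamma_0$, this proves persistence.

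Let $\Delta$ denote deviation from an equilibrium. By (8),
$$|\Delta u-\phi_{\mathrm y}(\Delta y)|\le2|\Delta\tilde u|.$$
By (10) and Young's inequality, a fixed multiple $V$ of $V_{\mathrm y}(\Delta x)$ satisfies
$$\dot V\le-|\Delta x|^2-(\Delta y)^2+\beta^2(\Delta\tilde u)^2$$
for all large $\beta$, uniformly over the equilibria.

The remaining step is the linear passivation of [4], [5]. Substituting $\Delta y=\Delta\tilde y-2\beta\Delta\tilde u$ and setting $S=V/(4\beta)$ gives
$$\dot S\le\Delta\tilde u\,\Delta\tilde y-\frac1{4\beta}(\Delta\tilde y)^2-\frac{3\beta}4(\Delta\tilde u)^2-\frac1{4\beta}|\Delta x|^2. \tag{11}$$
Both indices are positive, and their product is $3/16<1/4$. ∎

**Lemma 3.** Suppose that $CB\ne0$, and that $q$ has $P$ unstable roots and no roots on the imaginary axis. Suppose that $h(\omega)=\operatorname{Im}G(j\omega)/\omega$ satisfies $h(0)>0$ and has exactly one positive zero $\omega_*$, which is simple. Finally, suppose that $\gamma_0=G(0)$ and $\gamma_*=G(j\omega_*)$ are positive and distinct. Then
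$$\iota(\Sigma)=\begin{cases}P,&\gamma_*>\gamma_0,\\ P-1,&\gamma_*<\gamma_0.\end{cases}$$
The hypotheses, the value of $P$, and the ordering of $\gamma_0,\gamma_*$ persist under small perturbations of $(A,B,C)$.

*Proof.* We have $N(0)=P$. As $\omega$ decreases from $+\infty$ to $-\infty$, the closed curve $G(j\omega)$ crosses the real axis upward twice at $\gamma_*$. It crosses downward once at $\gamma_0$ and once at $0$. For $\gamma\notin\{0,\gamma_0,\gamma_*\}$, the argument principle gives
$$N(1/\gamma)=P+2\cdot\mathbf 1_{\gamma<\gamma_*}-\mathbf 1_{\gamma<\gamma_0}-\mathbf 1_{\gamma<0}. \tag{12}$$
At $\gamma=\gamma_0$, the only root on the axis is $0$. At $\gamma=\gamma_*$, the only such roots are $\pm j\omega_*$. These roots are simple because $h(0)\ne0$ and $h'(\omega_*)\ne0$. Their number equals the size of the jump in (12), so by continuity of roots, $N$ takes the smaller adjacent value. Minimizing proves the formula.

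For persistence, note that $|q(j\omega)|^2h(\omega)$ is a polynomial of degree $n-1$ in $\omega^2$, with leading coefficient $-CB$ and nonzero constant term. For such polynomials, having exactly one positive root, which is simple, is an open condition. The other claims follow by continuity. ∎

## VI. Systems Attaining the Bound

### A. Even Order: A Single Crease

Let $n=2m+2$ with $m\ge1$. We place $m$ oscillators in parallel with the filter $2s/(s+1)^2$. The filter supplies energy at frequencies in $(0,1)$ and absorbs it above $1$. The oscillators lie below $1$, and the feedback $u=\varepsilon|y|$ moves enough of their spectrum above $1$ to produce a net loss.

Take distinct frequencies $\omega_1,\dots,\omega_m\in(0,1)$ that are integer multiples of $2\pi/L$ for some $L>0$. For a real combination $Y$ of the functions $\cos\omega_it$ and $\sin\omega_it$, expand $|Y|=\sum_\omega v_\omega e^{j\omega t}$ in a Fourier series. Define
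$$\mathcal D(Y)=\sum_\omega W(\omega)|v_\omega|^2,\qquad W(\omega)=\frac{\omega^2(\omega^2-1)}{(1+\omega^2)^2}.$$
Call the frequencies *dissipative* if $\mathcal D(Y)>0$ whenever $Y\ne0$.

**Lemma 4.** The frequencies $\omega_i=1-i/(25m^2)$, $1\le i\le m$, are dissipative.

The proof is in Appendix B.

**Theorem 3.** Fix dissipative frequencies and $r>0$ such that
$$r\sum_{i=1}^m\Big(\frac1{\omega_i^2}+\frac1{1-\omega_i^2}\Big)<1. \tag{13}$$
For every sufficiently small $\varepsilon>0$, and then every sufficiently small $\sigma>0$, the system
$$G(s)=\frac{2s}{(s+1)^2}+\sum_{i=1}^m\frac r{s^2-\sigma s+\omega_i^2} \tag{14}$$
satisfies the hypotheses of Lemma 3 and has index $n-2$. It also satisfies those of Proposition 2 with $g(y,e)=\varepsilon|e|$.

*Proof.* The summands have no common poles, so a minimal realization is
$$\ddot z_i-\sigma\dot z_i+\omega_i^2z_i=u,\qquad \ddot\eta+2\dot\eta+\eta=u,\qquad y=r\sum_i z_i+2\dot\eta .$$

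*The index.* Here $P=2m$ and $CB=2$. With $\lambda=\omega^2$ and $d_i=(\lambda-\omega_i^2)^2+\sigma^2\lambda$,
$$h(\omega)=\frac{2(1-\lambda)}{(1+\lambda)^2}+r\sigma\sum_i\frac1{d_i}.$$
This is positive for $\lambda\le1$. For $\lambda>1$, it is a positive multiple of $r\sigma\sum_i1/a_i-2$, where
$$a_i=(\lambda-1)\Big(\frac{\lambda-\omega_i^2}{\lambda+1}\Big)^2+\sigma^2\frac{\lambda}{\lambda+1}\cdot\frac{\lambda-1}{\lambda+1}.$$
On $(1,\infty)$, each $a_i$ has positive derivative and increases from $0$ to $\infty$. Hence $h$ has exactly one positive zero, and it is simple.

For fixed $\omega>1$, we have $h(\omega)<0$ when $\sigma$ is small. Thus $\omega_*\to1$ as $\sigma\to0$, and (13) gives
$$\gamma_*\to1-r\sum_i\frac1{1-\omega_i^2}>r\sum_i\frac1{\omega_i^2}=\gamma_0 .$$
Lemma 3 yields $\iota(\Sigma)=2m=n-2$.

*Stability.* We have $\gamma_0<1$ and $\phi_{\mathrm y}(e)=\varepsilon|e|$ for every $\mathrm y$. By the persistence claim of Proposition 2, it suffices to prove exponential stability at $\sigma=0$. Set $u=\varepsilon|y|$ and $\eta=\varepsilon\xi$, so that
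$$\ddot z_i+\omega_i^2z_i=\varepsilon|y|,\qquad \ddot\xi+2\dot\xi+\xi=|y|,\qquad y=r\sum_i z_i+2\varepsilon\dot\xi. \tag{15}$$
Direct differentiation shows that
$$E=\frac r2\sum_i(\dot z_i^2+\omega_i^2z_i^2)+2\varepsilon^2(\dot\xi^2+\xi\dot\xi)-\frac\varepsilon2\,y|y|$$
satisfies
$$\dot E=-2\varepsilon^2(\ddot\xi^2-\dot\xi^2). \tag{16}$$
Write $\boldsymbol z=(z_i,\dot z_i)_{i\le m}$ and $\boldsymbol\xi=(\xi,\dot\xi)$. The constants below are independent of $\varepsilon$.

First consider (15) at $\varepsilon=0$. The output $Y=r\sum_i z_i$ is $L$-periodic, and depends linearly and injectively on the initial value $\boldsymbol z$. The equation for $\xi$ has a unique $L$-periodic solution $\xi_{\rm p}$. Its initial state $\Pi(\boldsymbol z)$ is globally Lipschitz in $\boldsymbol z$, with $\Pi(0)=0$. Parseval's identity, homogeneity and compactness of the unit sphere give
$$\int_0^L(\ddot\xi_{\rm p}^2-\dot\xi_{\rm p}^2)\,dt=L\,\mathcal D(Y)\ge c_0|\boldsymbol z|^2,\qquad c_0>0. \tag{17}$$
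Put $\boldsymbol d=\boldsymbol\xi-\Pi(\boldsymbol z)$. At $\varepsilon=0$, this deviation obeys the unforced filter equation. Since $L>2\pi$, one period multiplies its norm by at most $e^{-L}(1+2L)<1/4$.

Now let $\varepsilon>0$. The vector fields (15) are uniformly Lipschitz for $\varepsilon\le1$. By Grönwall's inequality, the state and $\ddot\xi$ differ on $[0,L]$ from their values at $\varepsilon=0$ by at most $c\varepsilon(|\boldsymbol z|+|\boldsymbol d|)$, with $\boldsymbol z,\boldsymbol d$ evaluated at time $0$. Therefore (17) gives
$$\int_0^L(\ddot\xi^2-\dot\xi^2)\,dt\ge(c_0-c\varepsilon)|\boldsymbol z|^2-c|\boldsymbol z||\boldsymbol d|-c|\boldsymbol d|^2 .$$
Let a superscript $+$ denote the value at time $L$. For small $\varepsilon$, (16) and Young's inequality yield
$$E^+-E\le\varepsilon^2\big(-c_0|\boldsymbol z|^2+c|\boldsymbol d|^2\big),\qquad |\boldsymbol d^+|^2\le\tfrac12|\boldsymbol d|^2+c\varepsilon^2|\boldsymbol z|^2 .$$

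The last two terms of $E$ are bounded in absolute value by $c\varepsilon|\boldsymbol z|^2+c\varepsilon^2|\boldsymbol d|^2$. Hence $U=E+\varepsilon|\boldsymbol d|^2$ is comparable to $|\boldsymbol z|^2+\varepsilon|\boldsymbol d|^2$, and
$$U^+-U\le-\varepsilon^2(c_0-c\varepsilon)|\boldsymbol z|^2-\varepsilon\big(\tfrac12-c\varepsilon\big)|\boldsymbol d|^2 .$$
For small fixed $\varepsilon$, $U$ decreases geometrically from period to period. Growth within a period is bounded by Grönwall's inequality, so the origin is globally exponentially stable. ∎

### B. Odd Order: Ripples at Every Scale

Let $n=2m+1$ with $m\ge1$. By Theorem 1(2), a construction that includes $n=3$ cannot be piecewise linear. We use a small, rapidly oscillating feedback that acts as friction.

Let $b(a)=\max\{0,\min\{a-1,4-a\}\}$ and $\varepsilon=1/(16m)$. For $\tau>0$, define
$$g(y,e)=\varepsilon\sum_{l\in\mathbb Z}2^l\,b(2^{-l}|e|)\sin\frac{2^{-l}y}{\tau}. \tag{18}$$
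At most two terms are nonzero at any point, and $|g(y,e)|\le2\varepsilon|e|$. The Lipschitz constant is at most $2\varepsilon$ in $e$ and at most $3\varepsilon/\tau$ in $y$. Only the slowly varying amplitudes depend on $e$, which is what keeps (8) invertible.

**Theorem 4.** Put $M=4m^4$ and $\sigma=M\tau$. For every sufficiently small $\tau>0$, the system
$$G(s)=\frac1{\tau s+1}+\sum_{i=1}^m\frac1{s^2-\sigma s+i^2} \tag{19}$$
satisfies the hypotheses of Lemma 3 and has index $n-2$. It also satisfies those of Proposition 2 with $g$ given by (18).

The feedbacks $\phi_{\mathrm y}$ associated with (18) belong to the class $\mathcal F_\tau$ of functions
$$\phi(e)=\varepsilon\sum_{l\in\mathbb Z}2^l\,b(2^{-l}|e|)\sin\Big(\frac{2^{-l}e}\tau+\theta_l\Big)$$
with arbitrary phases $\theta_l$. We record the properties needed for the proof.

**Lemma 5.** The class $\mathcal F_\tau$ is invariant under $\phi\mapsto2^{-i}\phi(2^i\,\cdot)$ for $i\in\mathbb Z$. Its members satisfy
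$$|\phi(e)|\le2\varepsilon|e|,\qquad |\Phi(e)|\le4\varepsilon\tau e^2.$$
For each compact interval $J$ of positive length not containing zero,
$$\liminf_{\tau\to0}\ \inf_{\phi\in\mathcal F_\tau}\int_J\phi^2>0 .$$

*Proof.* Scaling shifts the index $l$, and the first bound is immediate. For $a\ge0$, integration by parts gives
$$\Big|\int_0^a b(s)\sin(s/\tau+\theta)\,ds\Big|\le\tau\Big(b(a)+\int_0^a|b'|\Big)\le3\tau.$$
Hence $|\Phi(e)|\le3\varepsilon\tau\sum_{2^l<|e|}4^l\le4\varepsilon\tau e^2$.

Only finitely many terms are nonzero on $J$, and their frequencies are distinct multiples of $1/\tau$. By the Riemann–Lebesgue lemma, uniformly in the phases,
$$\int_J\phi^2\longrightarrow\frac{\varepsilon^2}2\int_J\sum_l4^l\,b(2^{-l}|e|)^2\,de>0.\qquad∎$$

*Proof of Theorem 4.* A minimal realization is
$$\ddot z_i-\sigma\dot z_i+i^2z_i=u,\qquad \tau\dot\eta=u-\eta,\qquad y=\eta+\sum_iz_i.$$
Here $P=2m$, $CB=1/\tau$, and $2\le\gamma_0<3$. In particular, $2\varepsilon\gamma_0<1$.

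*The index.* With $\lambda=\omega^2$ and $d_i=(\lambda-i^2)^2+\sigma^2\lambda$,
$$h(\omega)=\frac{\tau H(\lambda)}{1+\tau^2\lambda},\qquad H(\lambda)=M\sum_i\frac{1+\tau^2\lambda}{d_i}-1 .$$
For $\lambda\le m^2$ and $\sigma\le1$, we have $d_m\le2m^4<M$, so $H>0$. For $\lambda>m^2$, each $d_i/(1+\tau^2\lambda)$ has positive derivative, so $H'<0$. Also, $H(\tau^{-2})<0$ for small $\tau$. Thus $H$ has exactly one positive zero, which is simple and lies in $(m^2,\tau^{-2})$.

At this zero, every $d_i$ is at least $M$. Each oscillator term of $G(j\omega_*)$ therefore has modulus at most $1/(2m^2)$, and its real part is negative. The first term of (19) has real part in $(1/2,1)$. Hence $0<\gamma_*<1<\gamma_0$, and Lemma 3 gives $\iota(\Sigma)=2m-1=n-2$.

*Stability.* Let $u=\phi(y)$ with $\phi\in\mathcal F_\tau$. Use the norm
$$|x|^2=\eta^2+\sum_i(\dot z_i^2+i^2z_i^2),$$
for which $|y|\le2|x|$. Put $E=\frac12|x|^2-\Phi(y)$. For $\tau\le1/4$, Lemma 5 gives $\frac14|x|^2\le E\le|x|^2$. Along solutions,
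$$\dot E=\sigma\sum_i\dot z_i^2-\tau\dot\eta^2\le4M\tau E-\tau\dot\eta^2. \tag{20}$$
We claim that, for all small $\tau$, every solution for every $\phi\in\mathcal F_\tau$ satisfies
$$E(2\pi)\le(1-\tau)E(0). \tag{21}$$
Together with (20), this gives exponential stability uniformly over $\mathcal F_\tau$, as required.

Suppose (21) fails along a sequence of feedbacks and solutions with $\tau\to0$. By scaling, assume $1\le|x(0)|<2$. Inequality (20) bounds $x$, and hence $u$, uniformly on $[0,2\pi]$. It also gives
$$\tau\int_0^{2\pi}\dot\eta^2\le E(0)-E(2\pi)+c\tau\le c\tau .$$
Thus $\dot x$ and $\dot y$ are bounded in $L^2[0,2\pi]$. By the Arzelà–Ascoli theorem, a subsequence of $x$ converges uniformly to some $x^\infty$ with $|x^\infty(0)|\ge1$. Since $u=\eta+\tau\dot\eta\to\eta^\infty$ in $L^2$,
$$\ddot z_i^\infty+i^2z_i^\infty=\eta^\infty,\qquad |\eta^\infty|\le2\varepsilon|y^\infty|. \tag{22}$$

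We next show that $y^\infty$ is constant. Using $\phi(y)=\eta+\tau\dot\eta$ and integrating by parts,
$$\int_{y(0)}^{y(t)}\phi^2=\int_0^t(\eta+\tau\dot\eta)\phi(y)\dot y=\big[\eta\Phi(y)\big]_0^t-\int_0^t\dot\eta\,\Phi(y)+\tau\int_0^t\dot\eta\,\phi(y)\dot y .$$
By Lemma 5 and the $L^2$ bounds, the right side is $O(\tau)$. If $y^\infty(t)\ne y^\infty(0)$, choose an interval $J$ strictly between these values and avoiding zero. Then $\int_J\phi^2\to0$, contradicting Lemma 5. Hence $y^\infty$ equals a constant $y_0$.

In (22), split each $z_i^\infty$ into its free and forced responses. The free response has mean zero on $[0,2\pi]$, and the forced response is bounded by $2\pi\cdot2\varepsilon|y_0|$. Averaging $y_0=\eta^\infty+\sum_iz_i^\infty$ gives
$$|y_0|\le2\varepsilon(1+2\pi m)|y_0|.$$
Since $2\varepsilon(1+2\pi m)<1$, we obtain $y_0=0$ and $\eta^\infty=0$. The $z_i^\infty$ are then sinusoids of distinct frequencies with zero sum, so they all vanish. This contradicts $|x^\infty(0)|\ge1$ and proves (21). ∎

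*Proof of Theorem 1(3).* Theorems 3 and 4 cover every $n\ge3$. Minimality and the hypotheses of Proposition 2 and Lemma 3 persist under small perturbations, which gives the open sets.

For even $n$, put $e=y-\gamma_0\tilde u$. Then $y-\gamma_0u=e-\gamma_0\varepsilon|e|$ has the sign of $e$. Hence (8) is linear on each side of the line $y=\gamma_0u$. ∎

Taking $\phi=\phi_0$ gives a statement about stabilization alone.

**Corollary 1.** For every $n\ge3$, there are a globally Lipschitz feedback $u=\phi(y)$ and a nonempty open set of minimal SISO systems of order $n$ and index $n-2$, all of which it globally exponentially stabilizes. For even $n$, one can take $u=\varepsilon|y|$. By Theorem 2, no larger index is possible, even for local stabilization by continuous feedback.

**Remark 1.** The nonsmoothness is unavoidable. By Proposition 1, a transformation passivizing these systems at all equilibria cannot have an invertible derivative at any point of the steady-state line. Thus the crease must move when the steady-state gain changes, although the feedback of Corollary 1 can stay fixed.

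**Remark 2.** For odd $n\ge5$, take a system of order $n-1$ from Theorem 3, append the state $\dot\chi=-2\chi+u$, and add $\delta\chi$ to the output. The hypotheses of Proposition 2 and Lemma 3 hold at $\delta=0$, and their persistence does not use minimality. For small $\delta\ne0$, we obtain a minimal system of index $n-3$ passivized by two linear pieces. This gives the lower value in the undetermined entry of the table.

## VII. The Network Optimization Framework

Let $\mathcal E$ be the incidence matrix of a finite graph. Couple the transformed agents by $\zeta=\mathcal E^\top\tilde y$ and $\tilde u=-\mathcal E\mu$, where the controller on edge $e$ maps $\zeta_e$ to $\mu_e$. The argument of [3], [4] now applies to the agents of Section VI, none of which is EIPS.

**Corollary 2.** Suppose each agent $G_i$ satisfies Proposition 2 and is transformed by (8) with sufficiently large $\beta_i$. Let the controllers be static, $\mu_e=\Gamma_e'(\zeta_e)$, with $\Gamma_e:\mathbb R\to\mathbb R$ convex and $C^1$. Then the network converges exponentially from every initial state, and $\tilde y$ tends to the unique solution of
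$$\min_{\tilde{\mathrm y}}\ \sum_i\frac{\tilde{\mathrm y}_i^2}{2(G_i(0)+2\beta_i)}+\sum_e\Gamma_e\big((\mathcal E^\top\tilde{\mathrm y})_e\big). \tag{23}$$

*Proof.* Given $y$, the algebraic loop says that $\tilde y$ minimizes
$$\sum_i\frac{(\tilde y_i-y_i)^2}{4\beta_i}+\sum_e\Gamma_e\big((\mathcal E^\top\tilde y)_e\big).$$
By strong convexity, $\tilde y$ is a globally Lipschitz function of $y$, so the network is well-posed.

Problem (23) is also strongly convex. By (9), its optimality condition is the equilibrium condition of the network. Sum (11) over the agents at this equilibrium. Since $\Delta\tilde u^\top\Delta\tilde y=-\Delta\mu^\top\Delta\zeta\le0$, the total storage has derivative at most $-c|\Delta x|^2$. The bounds (10) give exponential convergence. ∎

In contrast, suppose that identical agents of positive index share a well-posed linear transformation. Since $\sum_i\tilde u_i=0$, the sum of their states evolves under a matrix $A+kBC$ with an unstable eigenvalue. No choice of edge controllers makes that network converge from all initial states.

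## VIII. Case Studies

### A. A Fourth-Order System with Two Linear Pieces

Take $m=1$, $\omega_1^2=1/2$ and $r=1/8$:
$$G(s)=\frac{2s}{(s+1)^2}+\frac{1/8}{s^2-\sigma s+1/2}.$$
A rectified sinusoid of frequency $\omega_1$ is nonconstant and contains only even harmonics. Since $W(0)=0$ and $2\omega_1>1$, this frequency is dissipative. The left side of (13) equals $1/2$.

For small $\varepsilon$ and then small $\sigma>0$, every gain therefore leaves at least two unstable poles. Nevertheless,
$$u=\tilde u+\varepsilon\,|y-\tilde u/4|,\qquad \tilde y=y+2\beta\tilde u$$
makes the system strictly MEIP for large $\beta$. The implementation adds one absolute-value block to the gains, feedback and feedthrough of [4]. By Theorem 1, four is the smallest order at which a piecewise linear map passivizes a system of positive index.

### B. A Third-Order System

System (3) is (19) with $m=1$. For small $\tau$, it is made strictly MEIP by (8) and (18), with $\gamma_0=2$, $\varepsilon=1/16$ and large $\beta$. By Proposition 1 and Theorem 1(2), no well-posed diffeomorphism or piecewise linear map passivizes it at even one equilibrium. By Theorem 1(1), three is the smallest order at which a system of positive index can be passivized.

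## IX. Conclusions

For minimal SISO LTI systems of order $n\ge2$, linear and smooth passivation require instability index zero. Well-posed homeomorphisms reach index $n-2$ and no further. The extremal systems become strictly MEIP, so passivity shortage is not necessary for bringing an agent into the network optimization framework by a static transformation.

The bound is a necessary condition and does not characterize the passivizable systems. Such a characterization remains open, as does the question of whether piecewise linear maps reach index $n-2$ for odd $n\ge5$.

## References

[1] M. Arcak, "Passivity as a design tool for group coordination," *IEEE Trans. Autom. Control*, vol. 52, 2007.

[2] G. H. Hines, M. Arcak, and A. K. Packard, "Equilibrium-independent passivity: A new definition and numerical certification," *Automatica*, vol. 47, 2011.

[3] M. Bürger, D. Zelazo, and F. Allgöwer, "Duality and network theory in passivity-based cooperative control," *Automatica*, vol. 50, 2014.

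[4] M. Sharf, A. Jain, and D. Zelazo, "A geometric method for passivation and cooperative control of equilibrium-independent passive-short systems," arXiv:1901.06512.

[5] M. Xia, A. Rahnama, S. Wang, and P. J. Antsaklis, "Control design using passivation for stability and performance," *IEEE Trans. Autom. Control*, vol. 63, 2018.

[6] M. Sharf and D. Zelazo, "A characterization of all passivizing input-output transformations of a passive-short system," arXiv:1911.03749.

[7] X. Ru, X. Peng, X. Chen, Z. Wang, P. Yang, and F. Liu, "Matrix-valued passivity indices: Foundations, properties, and stability implications," arXiv:2601.04796.

[8] C. I. Byrnes, A. Isidori, and J. C. Willems, "Passivity, feedback equivalence, and the global stabilization of minimum phase nonlinear systems," *IEEE Trans. Autom. Control*, vol. 36, 1991.

[9] L. Moreau and D. Aeyels, "Periodic output feedback stabilization of single-input single-output continuous-time systems with odd relative degree," *Systems & Control Letters*, vol. 51, 2004.

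[10] K.-K. Zhang and E. Fridman, "Using delays for prescribed-time static output feedback stabilization of LTI controllable and observable systems," arXiv:2610.38417.

[11] Z. Artstein, "Examples of stabilization with hybrid feedback," in *Hybrid Systems III*, Springer, 1996.

[12] M. Ruderman, "On stability of linear dynamic systems with hysteresis feedback," arXiv:2002.03423.

[13] E. H. Abed and J.-H. Fu, "Local feedback stabilization and bifurcation control, I. Hopf bifurcation," *Systems & Control Letters*, vol. 7, 1986.

[14] V. Carmona, E. Freire, E. Ponce, and F. Torres, "The continuous matching of two stable linear systems can be unstable," *Discrete Contin. Dyn. Syst.*, vol. 16, 2006.

[15] Y. Iwatani and S. Hara, "Stability tests and stabilization for piecewise linear systems based on poles and zeros of subsystems," *Automatica*, vol. 42, 2006.

[16] R. W. Brockett and H. B. Lee, "Frequency-domain instability criteria for time-varying and nonlinear systems," *Proc. IEEE*, vol. 55, 1967.

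[17] J. C. Willems and H. L. Trentelman, "On quadratic differential forms," *SIAM J. Control Optim.*, vol. 36, 1998.

[18] N. E. Barabanov, "On the Kalman problem," *Siberian Math. J.*, vol. 29, 1988.

[19] A. F. Vakakis et al., *Nonlinear Targeted Energy Transfer in Mechanical and Structural Systems*, Springer, 2008.

[20] A. Mielke, "Emergence of rate-independent dissipation from viscous systems with wiggly energies," *Continuum Mech. Thermodyn.*, vol. 24, 2012.

[21] H. K. Khalil, *Nonlinear Systems*, 3rd ed., Prentice Hall, 2002.

## Appendix

### A. Proof of (10)

We adapt the standard converse theorem [21, Theorem 4.14] to a globally Lipschitz, globally exponentially stable field $f$, with flow $X$. All constants depend only on the Lipschitz and stability constants.

Choose $t_0$ such that $|X(t_0,x)|^2\le|x|^2/2$ for all $x$, and set
$$V_0(x)=\int_0^{t_0}|X(t,x)|^2dt.$$
By Grönwall's inequality, $V_0$ is comparable to $|x|^2$ and satisfies
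$$|V_0(x)-V_0(x')|\le c(|x|+|x'|)|x-x'|.$$
It is therefore differentiable almost everywhere. Wherever it is differentiable,
$$\nabla V_0\cdot f=|X(t_0,x)|^2-|x|^2\le-\tfrac12|x|^2.$$

Let $\varrho$ be a smooth probability density supported in the unit ball. For $0<\delta<1/2$, put
$$V(x)=\int V_0(x')\varrho(v)\,dv,\qquad x'=x+\delta|x|v.$$
Changing the integration variable to $x'$ shows that $V$ is smooth away from the origin. It is comparable to $|x|^2$ and satisfies $|\nabla V|\le c|x|$, so it is $C^1$ everywhere.

The derivative of $x'$ in the direction $f(x)$ differs from $f(x')$ by at most $c\delta|x|$. Differentiating under the integral by dominated convergence gives
$$\nabla V\cdot f\le\big(-\tfrac12(1-\delta)^2+c\delta\big)|x|^2.$$
A sufficiently small $\delta$ gives (10). ∎

### B. Proof of Lemma 4

We first verify that, for all real $\omega$,
$$W(\omega)\ge\tfrac14\sin^2\frac{\pi\omega}4-2\sin^2\frac{\pi\omega}2. \tag{24}$$

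- For $|\omega|\le1$, the right side is at most $\omega^2/4-2\omega^2$, while $W\ge-\omega^2$.
- For $1\le|\omega|\le3/2$, the right side is negative and $W\ge0$.
- For $|\omega|\ge3/2$, we have $W\ge W(3/2)>1/4$.

Let $\|\cdot\|$ denote the root mean square over the period $L=50\pi m^2$, and put $v=|Y|$. By (24) and Parseval's identity,
$$\mathcal D(Y)\ge\tfrac1{16}\|v(\cdot+\pi/2)-v\|^2-\tfrac12\|v(\cdot+\pi)-v\|^2. \tag{25}$$

By homogeneity, write $Y=\operatorname{Re}Z$, where $Z=\sum_ia_ie^{j\omega_it}$ and $\sum_i|a_i|^2=1$. Put $\delta=1/(25m)$. Since $|\omega_i-1|\le\delta$, we have $\|Z(\cdot+s)-e^{js}Z\|\le s\delta$ for $s>0$. Taking $s=\pi$ and $s=\pi/2$ gives
$$\|v(\cdot+\pi)-v\|\le\pi\delta,\qquad \big\|v(\cdot+\pi/2)-|\operatorname{Im}Z|\big\|\le\pi\delta/2 .$$

Since $|Z|\le\sqrt m$, we have $|\operatorname{Re}Z|+|\operatorname{Im}Z|\le\sqrt{2m}$, and so
$$\big||\operatorname{Re}Z|-|\operatorname{Im}Z|\big|\ge\frac{|\operatorname{Re}(Z^2)|}{\sqrt{2m}}.$$
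All frequencies of $Z^4$ are positive, so its mean is zero. Consequently,
$$\|\operatorname{Re}(Z^2)\|^2=\tfrac12\|Z^2\|^2\ge\tfrac12\|Z\|^4=\tfrac12.$$
It follows that $\|v(\cdot+\pi/2)-v\|\ge1/(2\sqrt m)-\pi\delta/2$. Substituting into (25) and using $\pi\delta\le0.126/\sqrt m$ gives
$$\mathcal D(Y)\ge\frac1m\Big(\frac{0.437^2}{16}-\frac{0.126^2}2\Big)>0.\qquad∎$$
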